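\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}

\title{Equilibrium selection by imitation in heterogeneous populations:\\ cheap talk and costly signaling with a continuum of types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the replicator dynamic in a population of senders with a continuum of persistent one-dimensional types, when receivers best respond to the current joint distribution of types and signals. In the Crawford--Sobel game with an upward bias, finitely many messages and the usual regularity condition, the dynamic converges to the equilibrium partition with the most cells that the message set can support. This holds from every interior state whose messages are ordered by likelihood ratio, and from every sufficiently small perturbation of interior, type-independent babbling in a generic Lipschitz direction. It does not hold from all interior states. In Spence's model with a long enough interval of signals, the least-cost separating (Riley) outcome is the only possible limit of an interior trajectory, for every positive continuous type density. Every interior trajectory converges to it if the type density times the marginal signaling cost is strictly decreasing in the type, and hence whenever the density is nonincreasing. Neither result uses mutations or a restriction on beliefs.
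\end{abstract}

\section{Introduction}\label{sec:intro}
The two standard models of strategic communication have many equilibria, and applied work usually picks one of them. In the cheap talk game of \cite{CS82}, it is the partition with the most cells. In the signaling game of \cite{Spence73}, it is the least-cost separating outcome of \cite{Riley79}. These choices are supported by static criteria: the ``no incentive to separate'' (NITS) condition in the first case \citep{CKS08}, and the D1 criterion in the second \citep{ChoKreps87,ChoSobel90,Ramey96}. Whether myopic agents ever arrive at the chosen equilibrium is a separate question. With finitely many types, the replicator dynamic often fails to select.\footnote{See \cite{Pawlowitsch08} for costless messages with common interests and \cite{Wagner13} for a two-type version of Spence's game. \cite{JMR11} study evolution with a continuum of types and common interests.}

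\cite{Zusai18} formulates evolutionary dynamics for a continuum of persistent types. He takes the joint distribution of types and strategies as the state, because most dynamics do not reduce to a dynamic of the aggregate strategy distribution, as the best response dynamic does in \cite{ElySandholm05}. He proves stability in potential games with finitely many strategies, and leaves open the case where both types and strategies form a continuum. Signaling is the setting where the joint distribution matters most, since a sender is affected by other senders \emph{only} through the correlation between their types and their signals.

In this paper, we show that his heterogeneous replicator dynamic selects among signaling equilibria. Under imitation, a signal never disappears in finite time, and different types abandon it at different exponential rates. Bayes' rule therefore determines the belief after every signal, including those that are unused in the limit. We assume throughout that types lie in an interval and have a positive continuous density. We start from interior states, in which the conditional densities of signals are bounded away from zero and infinity.

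We first consider cheap talk with an upward bias and finitely many messages. Suppose that the messages are initially ordered by likelihood ratio, however weakly. If there are more messages than any equilibrium uses, then long-run actions lie between those of two NITS equilibria, and any limit satisfies NITS (Theorem~\ref{thm:ordered}). The order need not be given in advance. It emerges from any sufficiently small perturbation of type-independent babbling in a generic Lipschitz direction (Theorem~\ref{thm:emerge}). Under the regularity condition of Crawford and Sobel, the trajectories from all these states converge to the equilibrium with the most cells that the messages can support (Corollary~\ref{cor:M}). Some restriction on the initial state is necessary (Proposition~\ref{prop:trap}).

We then consider Spence's model, where the signals form an interval whose top is prohibitively costly. For every type density, the Riley outcome is the only possible limit of an interior trajectory. If the density times the marginal cost is strictly decreasing in the type, then every interior trajectory converges to it (Theorem~\ref{thm:riley}). This is convergence of the trajectory itself, not only of its time average. It holds even when every type prefers pooling.

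The closest work on cheap talk is \cite{GKLOS}. They restrict both players to monotone strategies on an ordered message set, and obtain NITS equilibria from iterated best responses and from iterated weak dominance. The monotone map in the last step of our proof, and the description of its fixed points, are essentially theirs.\footnote{See also \cite{Olszewski22} on convergence of best response iterations. \cite{CondorelliFurlan23} and \cite{CPT26} study reinforcement learning in discretized cheap talk games.} Here the state is an infinite-dimensional mixed strategy with inertia. We have to derive the order of the messages, derive the responses to vanishing messages, and exclude that two messages in use become synonyms.

For costly signaling, \cite{NoldekeSamuelson97} and \cite{JJS01} obtain selection from rare perturbations in finite models. \cite{FudenbergHe18} restrict steady states through the experimentation of patient senders, and \cite{STB26} study first-order learning in finite signaling games. We know of no earlier publication that proves global convergence of an evolutionary dynamic to the Riley outcome with a continuum of types.

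Section~\ref{sec:model} defines the game and the dynamic. Section~\ref{sec:talk} treats cheap talk and Section~\ref{sec:spence} treats costly signaling. Section~\ref{sec:ext} extends the cheap talk theorems to receivers who adjust slowly. Section~\ref{sec:concl} lists what remains unproved. The proofs are in the appendices.

\section{The base model}\label{sec:model}
\subsection{Signaling as a heterogeneous population game}
Each sender in a unit-mass population has a permanent type $\theta\in\Theta=[0,1]$. Types have a continuous density $f>0$, and $\E$ denotes expectation under $f$. The signal set $\cS$ is either $\{1,\dots,S\}$ with counting measure $\nu$, or $[0,\bar s]$ with Lebesgue measure $\nu$. A \textbf{state} $\x$ assigns to each type $\theta$ a probability density $s\mapsto x_s(\theta)$ with respect to $\nu$. It is \textbf{interior} if $\log x_s(\theta)$ is a bounded measurable function of $(s,\theta)$. At an interior state, the posterior after signal $s$ is
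$$\mu_s[\x](d\theta)=\frac{x_s(\theta)f(\theta)\,d\theta}{\E x_s}.$$

A receiver who takes action $a\in\R$ against type $\theta$ obtains $V(a,\theta)$. We assume that $V$ is $C^2$ with $V_{11}<0<V_{12}$, and that $V(\cdot,\theta)$ has a maximizer $a^R(\theta)$. Subscripts on payoff and cost functions denote partial derivatives. Let $R(\mu)$ be the optimal action under belief $\mu$. For $\alpha<\beta$, let $R(\alpha,\beta)$ be the optimal action under the prior conditioned on $[\alpha,\beta]$, and put $R(\alpha,\alpha)=a^R(\alpha)$.

Receivers answer signal $s$ with $y_s[\x]=R(\mu_s[\x])$. The payoff of a type-$\theta$ sender from $s$ is
$$F_s[\x](\theta)=U(y_s[\x],\theta)-c(s,\theta).$$
We consider the following two specifications, one at a time.

\begin{assmp}[Cheap talk]\label{ass:talk}
$\cS=\{1,\dots,S\}$ with $S\ge2$, and $c\equiv0$. The function $U$ is $C^2$ with $U_{11}<0<U_{12}$. For every $\theta$, $U(\cdot,\theta)$ has a maximizer, which is strictly greater than $a^R(\theta)$.
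\end{assmp}

\begin{assmp}[Costly signaling]\label{ass:spence}
$\cS=[0,\bar s]$, $U(a,\theta)=a$ and $V(a,\theta)=-(a-\theta)^2$, so that the wage $y_s$ is the posterior mean of the type. The cost $c$ is $C^2$ with $c_1>0$ and $c_{12}<0$, and $c(\bar s,1)-c(0,1)>1$.
\end{assmp}

The last inequality says that no wage gain covers the cost of the highest signal.

\subsection{The evolutionary dynamic}
A revising sender samples another sender of the same type. She copies that sender's signal at a rate equal to the payoff gain, if the gain is positive \citep{Schlag98}. This is within-type imitation as in \citet[Section 5.1]{Zusai18}. It yields the \textbf{heterogeneous replicator dynamic}
\begin{equation}\label{eq:rep}
\dot x_s(\theta)=x_s(\theta)\Big(F_s[\x](\theta)-\int_\cS x_r(\theta)F_r[\x](\theta)\,\nu(dr)\Big).
\end{equation}
A solution is a path $\{\x^t\}_{t\ge0}$ of interior states that satisfies \eqref{eq:rep} and for which $t\mapsto\log\x^t$ is continuously differentiable in the sup norm. We write $y_s(t)=y_s[\x^t]$.

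Posteriors after rare signals are not Lipschitz in the variational norm of the joint distribution, so Zusai's existence theorem does not apply. They are Lipschitz in $\log\x$, which is enough.

\begin{lem}[Existence of a unique solution]\label{lem:exist}
Under Assumption~\ref{ass:talk} or~\ref{ass:spence}, there is a unique solution from each interior state $\x^0$. The actions $y_s(t)$ are Lipschitz in $t$, and
\begin{equation}\label{eq:logit}
x^t_s(\theta)=\frac{x^0_s(\theta)}{N_t(\theta)}\exp\int_0^tF_s[\x^u](\theta)\,du,
\end{equation}
where $N_t(\theta)$ is the normalizing factor.
\end{lem}

Formula \eqref{eq:logit} is the familiar exponential-weights form of the replicator dynamic \citep{HSV09}.

\section{Equilibrium selection in cheap talk}\label{sec:talk}
We maintain Assumption~\ref{ass:talk} in this section. An \textbf{equilibrium partition} with $N$ cells is a sequence $0=\theta_0<\dots<\theta_N=1$ whose actions $a_k=R(\theta_{k-1},\theta_k)$ satisfy
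\begin{equation}\label{eq:arb}
U(a_k,\theta_k)=U(a_{k+1},\theta_k)\qquad\text{for }0<k<N.
\end{equation}
It satisfies \textbf{NITS} if $U(a_1,0)\ge U(a^R(0),0)$, that is, if the lowest type would not gain by being identified.

There is a finite $N^*$ such that an equilibrium partition with $N$ cells exists if and only if $1\le N\le N^*$ \citep[Theorem 1]{CS82}. Their regularity \textbf{condition (M)} concerns any two increasing sequences that solve \eqref{eq:arb} and start from a common point. It requires that the sequence with the larger second term has all later terms larger as well. We use the following known consequence: under (M), there is exactly one equilibrium partition for each $N\le N^*$, and it satisfies NITS if and only if $N=N^*$ (\citealp[Lemma 3]{CS82}; \citealp[Propositions 1 and 3]{CKS08}).

\begin{dfn}[Saturated partitions]
An equilibrium partition is \textbf{saturated} if it has exactly $S$ cells, or if it has fewer than $S$ cells and satisfies NITS. The \textbf{action vector} of a saturated partition with $N$ cells is
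$$(a^R(0),\dots,a^R(0),a_1,\dots,a_N)\in\R^S.$$
A trajectory \textbf{converges to the partition} if $\y(t)$ converges to this vector and, for each $k=1,\dots,N$, the function $x^t_{S-N+k}$ converges in $L^1$ to the indicator of $(\theta_{k-1},\theta_k)$.
\end{dfn}

The last requirement is convergence of the joint distribution in the variational norm. If $S>N^*$, the saturated partitions are exactly the NITS partitions. Under (M), there is exactly one saturated partition for each $S$, and it has $\min\{S,N^*\}$ cells.

\subsection{Convergence from ordered states}
\begin{dfn}[Ordered states]
An interior state is \textbf{ordered} if, for each $s<S$, the ratio $x_{s+1}(\theta)/x_s(\theta)$ is nondecreasing in $\theta$ and not almost everywhere constant.
\end{dfn}

\begin{thm}[Selection from ordered states]\label{thm:ordered}
Under Assumption~\ref{ass:talk}, let $\x^0$ be ordered.
\begin{enumerate}[i)]
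\item There are saturated partitions whose action vectors $\y^-$ and $\y^+$ satisfy
$$y^-_s\le\liminf_{t\to\infty}y_s(t)\le\limsup_{t\to\infty}y_s(t)\le y^+_s\qquad\text{for all }s\in\cS.$$
\item If $\y(t)$ converges, then the trajectory converges to a saturated partition.
\item If there is only one saturated partition, then the trajectory converges to it.
\end{enumerate}
\end{thm}

Three forces drive the result. First, the order reinforces itself, since a higher message induces a higher action, which is relatively more attractive to higher types. Second, two ordered messages cannot share an interval of types forever, since their actions would stay apart and the types would keep sorting between them. Third, a message that loses its users comes to identify a single type. Because of the bias, slightly lower types prefer such a message to all lower messages. Hence it can remain unused only if it identifies type $0$ and type $0$ does not gain from it. This is NITS.

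\subsection{Emergence of the order}
Now let all types use the same mixture $q=(q_s)_{s\in\cS}$, with every $q_s>0$. This babbling state is stationary, and each message induces $a_0=R(0,1)$. Given Lipschitz functions $h_s:\Theta\to\R$, we perturb it to
\begin{equation}\label{eq:pert}
x^0_s(\theta)=\frac{q_se^{\eps h_s(\theta)}}{\sum_rq_re^{\eps h_r(\theta)}}.
\end{equation}
Put $\gamma_s=\E[V_1(a_0,\theta)h_s(\theta)]$. We call the direction $h$ \textbf{generic} if $\gamma_1,\dots,\gamma_S$ are distinct. This excludes finitely many closed hyperplanes of directions and imposes no monotonicity on $h$.

\begin{thm}[Selection from babbling]\label{thm:emerge}
Under Assumption~\ref{ass:talk}, let $h$ be generic, and label the messages so that $\gamma_1<\dots<\gamma_S$. There are $\eps_0>0$ and $t_0<\infty$, which may depend on $q$ and $h$, such that for every $\eps\in(0,\eps_0)$ the solution from \eqref{eq:pert} is ordered at time $t_0$ and satisfies all conclusions of Theorem~\ref{thm:ordered}.
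\end{thm}

\begin{cor}\label{cor:M}
Under Assumption~\ref{ass:talk} and condition (M), every trajectory in Theorem~\ref{thm:ordered} or~\ref{thm:emerge} converges to the unique equilibrium partition with $\min\{S,N^*\}$ cells.
\end{cor}

Thus the perturbation decides which message acquires which meaning, but not how much is eventually communicated.

\begin{exmp}[The uniform-quadratic game]\label{ex:uq}
Let $f\equiv1$, $V=-(a-\theta)^2$ and $U=-(a-\theta-b)^2$ with $b>0$. The $N$-cell partition is $\theta_k=k/N-2bk(N-k)$, and it exists if and only if $2bN(N-1)<1$. NITS reads $\theta_1\le4b$, or $2bN(N+1)\ge1$, so it holds only for $N=N^*$. For every $b>0$ and every $S\ge N^*$, the trajectories in the two theorems therefore converge to the most informative equilibrium.
\end{exmp}

The conclusion does not extend to all interior states, nor to a dense set of them.

\begin{prop}[Uninformative traps]\label{prop:trap}
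In Example~\ref{ex:uq}, let $b=1/8$ and $S=N^*=2$. There is a nonempty set of interior states, open in the sup norm of $\log\x$, from which both actions converge to $1/2$.
\end{prop}

In these states the two messages are used by different, non-monotonically arranged sets of types with nearly the same mean.

\section{Equilibrium selection in costly signaling}\label{sec:spence}
We now maintain Assumption~\ref{ass:spence}. The \textbf{Riley wage} $\omega$ solves
$$\omega'(s)=c_1(s,\omega(s)),\qquad\omega(0)=0,$$
until it reaches $1$ at some signal $s^*$, and it equals $1$ from there on. Since $\omega'(s)\ge c_1(s,1)$ up to that point, we have $s^*<\bar s$. The \textbf{Riley signal} $\sigma:\Theta\to[0,s^*]$ is the inverse of $\omega$ on $[0,s^*]$. A trajectory \textbf{converges to the Riley outcome} if
$$\sup_{s}|y_s(t)-\omega(s)|\to0\qquad\text{and}\qquad\sup_\theta\int_{|s-\sigma(\theta)|\ge\delta}x^t_s(\theta)\,ds\to0\quad\text{for every }\delta>0.$$

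\begin{thm}[Selection of the Riley outcome]\label{thm:riley}
Under Assumption~\ref{ass:spence}, let $\x^0$ be any interior state.
\begin{enumerate}[i)]
\item If the aggregate distribution of signals converges weakly, then the trajectory converges to the Riley outcome.
\item If $f(\theta)c_1(s,\theta)$ is strictly decreasing in $\theta$ for every $s$, then the trajectory converges to the Riley outcome.
\end{enumerate}
\end{thm}

Part i) excludes pooling equilibria, partial pooling equilibria and all other outcomes as limits, for every type density. The condition in part ii) holds for every cost function in Assumption~\ref{ass:spence} if $f$ is nonincreasing. It also allows a rising or hump-shaped density, provided that the marginal cost falls at a greater proportional rate than the density rises.

The proof first shows that imitation sorts the population along a monotone curve, which may keep moving. The wage at a signal, used or not, approaches the type at which this curve crosses the signal. For part ii), we then compare the population's average payoff with what it would earn if every type sent its Riley signal at current wages. Under the condition on $fc_1$, the latter is strictly greater unless the curve is the Riley curve. The replicator dynamic cannot sustain such a shortfall.\footnote{This is the usual relative-entropy argument for the replicator dynamic, applied to sorted states. \cite{AhunbayBichler24} use a related comparison with the equilibrium strategy, under a concave prior, to prove uniqueness of coarse correlated equilibrium in symmetric first-price auctions.}

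\begin{exmp}[Selection against unanimous preference]
Let $f\equiv1$, $c(s,\theta)=(2-\theta)s$ and $\bar s>1$. Then $\sigma(\theta)=\log\frac2{2-\theta}$. The Riley payoff increases in the type up to $1-\log2<1/2$, while pooling at $s=0$ gives every type $1/2$. Yet every interior trajectory converges to the Riley outcome.
\end{exmp}

\begin{rmk}
The revision protocol matters. Let $\x^0$ be type-independent. The heterogeneous best response dynamic has a solution that puts weight $e^{-t}$ on $\x^0$ and the remaining weight on $s=0$. Indeed, along this path every wage equals $\E\theta$, so $s=0$ is the unique best response. Thus, under the condition in part ii), best response leads to pooling and imitation leads to separation from the same initial state.
\end{rmk}

\section{Extension: inertial receivers}\label{sec:ext}
In cheap talk, receivers need not adjust instantly. Suppose that senders are randomly matched with a population of receivers, each of whom holds a response rule. All receivers start with $\y(0)$. Each one updates to the current best response $\y(t)=\y[\x^t]$ at Poisson rate $\rho>0$. In \eqref{eq:rep}, the payoff $F_s[\x^t](\theta)$ is then replaced by $\pi^t_s(\theta)$, where
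$$\dot\pi^t_s(\theta)=\rho\,\big(U(y_s(t),\theta)-\pi^t_s(\theta)\big),\qquad\pi^0_s(\theta)=U(y_s(0),\theta).$$

\begin{thm}[Inertial receivers]\label{thm:inertia}
Under Assumption~\ref{ass:talk}, for every $\rho>0$, this dynamic has a unique solution from each interior state. Theorems~\ref{thm:ordered} and~\ref{thm:emerge} and Corollary~\ref{cor:M} hold for it, where $\eps_0$ may also depend on $\rho$.
\end{thm}

The proofs in Appendix~\ref{apdx:talk} cover both models at once. We make no such claim for costly signaling, where the proof uses the equality of the average wage and the average type at each time.

\section{Concluding remarks}\label{sec:concl}
A heterogeneous dynamic keeps track of which types use a strategy even while that strategy dies out. In a signaling game this information is the receiver's off-path belief. Under the conditions stated above, the beliefs that imitation generates lead to the equilibria that NITS and D1 select.

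Two questions remain open. In cheap talk with several saturated partitions, we bound the long-run actions and identify the possible limits, but we do not prove convergence. In costly signaling, we do not know whether trajectories can keep oscillating when $fc_1$ fails to decrease in the type. Both proofs also rely on one-dimensional types and on the form \eqref{eq:logit}, so they do not cover general imitative protocols or imitation across types.

\appendix
\numberwithin{equation}{section}

\section{Appendix to Section~\ref{sec:model}}
\subsection{The receiver's response}
Let $A=[a^R(0),a^R(1)]$. The function $a^R$ is continuous and strictly increasing. We use four properties of $R$.
\begin{enumerate}[(R1)]
\item $R$ takes values in $A$. It is weakly continuous, and Lipschitz in the variational norm.
\item If $d\mu'/d\mu$ is nondecreasing and not $\mu$-a.e.\ constant, then $R(\mu')>R(\mu)$.
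\item The value of $R$ at a finite mixture lies between its least and greatest values at the components.
\item $R(\alpha,\beta)$ is continuous and nondecreasing in both arguments on $\{\alpha\le\beta\}$.
\end{enumerate}
To verify them, note that $R(\mu)$ is the zero of $a\mapsto\int V_1(a,\theta)\mu(d\theta)$. This function is nonnegative at $a^R(0)$ and nonpositive at $a^R(1)$. Its slope on $A$ is negative and bounded away from zero, uniformly in $\mu$. This gives (R1) and (R3). In (R2), $\int V_1(R(\mu),\theta)\mu'(d\theta)$ is the covariance under $\mu$ of a strictly increasing function with $d\mu'/d\mu$, so it is positive. For (R4), the conditional prior is weakly continuous and stochastically nondecreasing in $(\alpha,\beta)$.

\subsection{Proof of Lemma~\ref{lem:exist}}
Consider the Banach space of bounded measurable functions $\xi$ on $\cS\times\Theta$ with the sup norm. Let $\x(\xi)$ be the state proportional to $x^0_s(\theta)e^{\xi_s(\theta)}$. A path solves \eqref{eq:rep} if and only if it equals $\x(\xi^t)$, where $\dot\xi=F[\x(\xi)]$ and $\xi^0=0$.

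If $\|\xi-\xi'\|\le\delta$, then the likelihood ratio of the two posteriors after any signal lies in $[e^{-4\delta},e^{4\delta}]$. So these posteriors differ by at most $4\delta$ on every set. By (R1), the maps $\xi\mapsto\y[\x(\xi)]$ and $\xi\mapsto F[\x(\xi)]$ are bounded and globally Lipschitz. The Picard--Lindel\"of theorem gives a unique global solution. It satisfies \eqref{eq:logit}, and $\y(t)$ is Lipschitz because $\dot\xi$ is bounded.\qed

\subsection{Posteriors after rare signals}
The next bound does not depend on how rarely a signal is sent.

\begin{lem}\label{lem:tail}
Let $g:\Theta\to(0,\infty)$ be bounded and measurable, and let $\mu$ be the probability measure with density proportional to $gf$. Let $p\in\Theta$ and $K,L,\eps>0$. If $g(\theta')\le Ke^{-L(\theta'-\theta)}g(\theta)$ whenever $p<\theta<\theta'$, then
$$\mu(\{\theta>p+\eps\})\le\frac{2Ke^{-L\eps/2}}{\eps\min f}.$$
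If $g(\theta)\le Ke^{-L(\theta'-\theta)}g(\theta')$ whenever $\theta<\theta'<p$, the same bound holds for $\mu(\{\theta<p-\eps\})$.
\end{lem}
\begin{proof}
For the first claim, we may assume $p+\eps<1$. Let $g_0$ be the infimum of $g$ on $(p,p+\eps/2]$. Then $g\le Ke^{-L\eps/2}g_0$ on $(p+\eps,1]$, while $\E g\ge g_0\eps\min f/2$. The second claim is symmetric.
\end{proof}

\section{Appendix to Sections~\ref{sec:talk} and~\ref{sec:ext}}\label{apdx:talk}
\subsection{Preliminaries}
With inertial receivers, the proof of Lemma~\ref{lem:exist} applies to the system $\dot\xi=\pi$, $\dot\pi=\rho(F[\x(\xi)]-\pi)$. It gives a unique solution, and $\y(t)$ is Lipschitz because $\pi$ stays bounded. In both models,
\begin{equation}\label{eq:weights}
x^t_s(\theta)\ \propto\ x^0_s(\theta)\exp\int U(y_s(u),\theta)\,\ell_t(du).
\end{equation}
Here $\ell_t$ is Lebesgue measure on $[0,t]$ in the base model. With inertial receivers, $\ell_t$ has density $1-e^{-\rho(t-u)}$ on $[0,t]$ and an atom of size $(1-e^{-\rho t})/\rho$ at $0$. In both cases $\ell_t$ has mass $t$. As $t$ grows, it increases to Lebesgue measure on $\R_+$ plus a finite (possibly zero) atom at $0$. We use only these properties, so the next two subsections also prove Theorem~\ref{thm:inertia}.

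Define
$$D(a,a',\theta)=\int_0^1U_1(a+v(a'-a),\theta)\,dv,$$
so that $U(a',\theta)-U(a,\theta)=(a'-a)D(a,a',\theta)$. The function $D$ is continuous and decreasing in $a$ and $a'$. For $a,a'\in A$, its derivative in $\theta$ is at least $\kappa:=\min_{A\times\Theta}U_{12}>0$. Let
$$\tau(a,a')=\sup\{\theta\in\Theta:D(a,a',\theta)<0\},$$
where $\sup\emptyset=0$ here and below. Then $\tau$ is continuous and nondecreasing in both arguments. We have $D<0$ for $\theta<\tau$ and $D>0$ for $\theta>\tau$. The upward bias gives $D(a,a',p)>0$ whenever $a,a'\le a^R(p)$. Hence
\begin{equation}\label{eq:bias}
\tau(a^R(0),a^R(0))=0,\qquad\text{and}\qquad\tau(a,a')<p\quad\text{if }p>0\text{ and }a,a'\le a^R(p).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ordered}}
We prove the conclusions under the following hypothesis. By (R2), an ordered initial state satisfies it with $t_0=0$.
\begin{quote}
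(H) For some $t_0\ge0$, the state $\x^{t_0}$ is ordered and $y_1(u)<\dots<y_S(u)$ for all $u\le t_0$.
\end{quote}

\paragraph{Step 1: the order persists.}
For $s<S$ and $t\ge t_0$, put
$$\lambda_s(\theta,t)=\log\frac{x^t_{s+1}(\theta)}{x^t_s(\theta)},\qquad d_s(t)=\int(y_{s+1}-y_s)\,d(\ell_t-\ell_{t_0}).$$
By \eqref{eq:weights},
\begin{equation}\label{eq:lambda}
\lambda_s(\theta,t)=\lambda_s(\theta,t_0)+\int(y_{s+1}-y_s)\,D(y_s,y_{s+1},\theta)\,d(\ell_t-\ell_{t_0}).
\end{equation}
If the actions are weakly ordered up to time $t$, it follows that
\begin{equation}\label{eq:slope}
\lambda_s(\theta',t)-\lambda_s(\theta,t)\ge\kappa d_s(t)(\theta'-\theta)\qquad\text{for }\theta<\theta'.
\end{equation}
At a first time $t>t_0$ at which two actions coincide, every $d_s(t)$ would be positive. Then \eqref{eq:slope} and (R2) would make the actions distinct, a contradiction. So the actions are strictly ordered forever, \eqref{eq:slope} always holds, and each $d_s$ increases to a limit in $(0,\infty]$.

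Let $J=\{s<S:d_s(t)\to\infty\}$. A \emph{block} is a set $B=\{i+1,\dots,j\}$, where $i<j$ are consecutive elements of $J\cup\{0,S\}$. If $s$ and $s+1$ lie in the same block, then $y_{s+1}-y_s$ is positive, integrable and Lipschitz. Therefore
\begin{equation}\label{eq:merge}
y_{s+1}(t)-y_s(t)\to0.
\end{equation}
For such $s$, \eqref{eq:lambda} and \eqref{eq:slope} also show that $\lambda_s(\cdot,t)$ converges uniformly to a bounded, strictly increasing function.

\paragraph{Step 2: each block identifies an interval.}
We suppress $t$. Let $C_s=\sum_{r>s}x_r$. For $r\le s<r'$ and $\theta<\theta'$, \eqref{eq:slope} gives
\begin{equation}\label{eq:tp}
x_{r'}(\theta)\,x_r(\theta')\le e^{-\kappa d_s(\theta'-\theta)}\,x_r(\theta)\,x_{r'}(\theta').
\end{equation}
Summing over all such $r$ and $r'$ shows that $\log(C_s/(1-C_s))$ increases in $\theta$ at rate at least $\kappa d_s$. Define the cutoffs
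$$p_0=0,\qquad p_s=\sup\{\theta:C_s(\theta)<1/2\}\quad(0<s<S),\qquad p_S=1.$$
They are nondecreasing in $s$, and $|C_s(\theta)-\mathbf 1\{\theta>p_s\}|\le e^{-\kappa d_s|\theta-p_s|}$ for $0<s<S$. For a block $B=\{i+1,\dots,j\}$, the share $x_B=\sum_{s\in B}x_s=C_i-C_j$ thus satisfies
\begin{equation}\label{eq:L1}
\|x_B-\mathbf 1_{(p_i,p_j)}\|_{L^1}\to0.
\end{equation}

This does not yet control the posterior when the interval is short. If $j<S$, sum \eqref{eq:tp} with $s=j$ over $r\in B$ and $r'>j$. Since $C_j\ge1/2$ above $p_j$, we obtain
$$x_B(\theta')\le2e^{-\kappa d_j(\theta'-\theta)}x_B(\theta)\qquad\text{for }p_j<\theta<\theta'.$$
If $i>0$, summing with $s=i$ over $r\le i$ and $r'\in B$ gives
$$x_B(\theta)\le2e^{-\kappa d_i(\theta'-\theta)}x_B(\theta')\qquad\text{for }\theta<\theta'<p_i.$$

Let $\mu_B$ be the posterior given that the message is in $B$. Take any sequence of times tending to infinity along which $(p_i,p_j)\to(\alpha,\beta)$. If $\alpha<\beta$, then by \eqref{eq:L1} $\mu_B$ converges to the prior conditioned on $[\alpha,\beta]$. If $\alpha=\beta$, then by Lemma~\ref{lem:tail} it converges weakly to the point mass at $\alpha$. Hence $R(\mu_B)-R(p_i,p_j)\to0$ by (R1) and (R4). With (R3) and \eqref{eq:merge}, we conclude that
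\begin{equation}\label{eq:resp}
y_s-R(p_i,p_j)\to0\qquad\text{for every }s\in B.
\end{equation}

\paragraph{Step 3: bounds on the cutoffs.}
Let $\overline y_s$ and $\underline y_s$ be the upper and lower limits of $y_s(t)$. Put $\overline\tau_s=\tau(\overline y_s,\overline y_{s+1})$ and $\underline\tau_s=\tau(\underline y_s,\underline y_{s+1})$. Both are nondecreasing in $s$. We claim that, for $s\in J$,
\begin{equation}\label{eq:cut}
\underline\tau_s\le\liminf p_s\le\limsup p_s\le\overline\tau_s.
\end{equation}

Fix a type $\theta>\overline\tau_s$. For every $r\le s$ we have $D(\overline y_r,\overline y_{r+1},\theta)>0$. So there is $\eta>0$ with $D(y_r(u),y_{r+1}(u),\theta)\ge\eta$ for all $r\le s$ and all large $u$. By \eqref{eq:lambda}, $\lambda_r(\theta,t)\ge\eta d_r(t)-O(1)$. Since $d_s\to\infty$,
$$\log\frac{x_{s+1}(\theta)}{x_r(\theta)}=\lambda_r+\dots+\lambda_s\to\infty\qquad\text{for every }r\le s.$$
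Thus $C_s(\theta)\to1$, and eventually $p_s\le\theta$.

Likewise, for a type $\theta<\underline\tau_s$ there is $\eta>0$ with $\lambda_r(\theta,t)\le O(1)-\eta d_r(t)$ for all $r\ge s$. Then $x_{r+1}(\theta)/x_s(\theta)\to0$ for these $r$. Thus $C_s(\theta)\to0$, and eventually $p_s\ge\theta$.

\paragraph{Step 4: synonyms survive only at the bottom.}
Let $B=\{i+1,\dots,j\}$ contain at least two messages. We claim that $p_j\to0$.

First, $p_j-p_i\to0$. Otherwise $(p_i,p_j)\to(\alpha,\beta)$ with $\alpha<\beta$ along some sequence of times tending to infinity. By Step 1, for $s\in B$ the ratio $x_s/x_B$ converges uniformly to a positive function $\varphi_s$, and $\varphi_{i+2}/\varphi_{i+1}$ is strictly increasing. By \eqref{eq:L1}, the posterior after $s$ converges along the sequence to the distribution with density proportional to $\varphi_sf\mathbf 1_{(\alpha,\beta)}$. By (R1) and (R2), $y_{i+2}-y_{i+1}$ has a positive limit along the sequence. This contradicts \eqref{eq:merge}.

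Hence $p:=\limsup p_j=\limsup p_i$. Suppose $p>0$. Then $i>0$, so $i\in J$. By \eqref{eq:resp}, $\overline y_i\le\overline y_{i+1}=a^R(p)$. Now \eqref{eq:bias} gives $\overline\tau_i<p$, which contradicts \eqref{eq:cut}. This proves the claim.

In such a block, all cutoffs tend to $0$, the total mass tends to $0$, and all actions tend to $a^R(0)$. By \eqref{eq:bias}, $\overline\tau_s=\underline\tau_s=0$ for $i<s<j$. All other blocks are singletons. Consequently \eqref{eq:cut} holds for \emph{every} $0<s<S$, and for every message $s$,
\begin{equation}\label{eq:all}
y_s-R(p_{s-1},p_s)\to0,\qquad\|x_s-\mathbf 1_{(p_{s-1},p_s)}\|_{L^1}\to0.
\end{equation}

\paragraph{Step 5: comparison with a monotone map.}
For a nondecreasing vector $\y\in A^S$, let $\tau_0=0$, $\tau_S=1$ and $\tau_s=\tau(y_s,y_{s+1})$ otherwise. Define
$$T_s(\y)=R(\tau_{s-1},\tau_s).$$
The map $T$ sends nondecreasing vectors to nondecreasing vectors. It is continuous and preserves the coordinatewise order. By \eqref{eq:cut}, \eqref{eq:all} and (R4),
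\begin{equation}\label{eq:sandwich}
T(\underline\y)\le\underline\y\le\overline\y\le T(\overline\y).
\end{equation}
So the iterates of $\overline\y$ increase to a fixed point $\y^+$, and those of $\underline\y$ decrease to a fixed point $\y^-$.\footnote{Comparisons of this kind are standard for asynchronous monotone iterations; see \citet[Chapter 6]{BT89}.}

Every fixed point $\y$ is the action vector of a saturated partition. To see this, suppose that $\tau_{s-1}=\tau_s=p>0$. Then $s\ge2$ and $y_{s-1}\le y_s=a^R(p)$. By \eqref{eq:bias}, $\tau_{s-1}<p$, a contradiction. So there is $j\ge0$ with
$$0=\tau_0=\dots=\tau_j<\tau_{j+1}<\dots<\tau_S=1.$$
At each cutoff in $(0,1)$ we have $D=0$, which is \eqref{eq:arb}. Thus $(\tau_j,\dots,\tau_S)$ is an equilibrium partition with $S-j$ cells. If $j\ge1$, then $y_1=\dots=y_j=a^R(0)$, and $\tau_j=0$ gives $D(a^R(0),y_{j+1},0)\ge0$. This is NITS, and part i) follows.

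If $\y(t)$ converges, its limit is a fixed point by \eqref{eq:sandwich}. Then $p_s\to\tau_s$ by \eqref{eq:cut}, and \eqref{eq:all} gives part ii). Part iii) follows from i) and ii).\qed

\subsection{Proof of Theorem~\ref{thm:emerge}}
It suffices to verify (H). Let $v=-\E V_{11}(a_0,\theta)>0$ and $\psi(\theta)=V_1(a_0,\theta)/v$. The function $\psi$ is increasing and has mean zero. Put $\gamma=\min_s(\gamma_{s+1}-\gamma_s)/v>0$. Let $\Lambda$ be a common Lipschitz constant of the $h_s$, and fix $t_0>4\Lambda/(\kappa\gamma)$. All estimates below are uniform in $t\le t_0$ as $\eps\to0$.

By \eqref{eq:weights}, $x^t_s$ is proportional to $q_se^{\zeta^t_s}$, where
$$\zeta^t_s(\theta)=\eps h_s(\theta)+\int\big(U(y_s(u),\theta)-U(a_0,\theta)\big)\,\ell_t(du).$$
Let $n(t)=\max_s\|\zeta^t_s\|_\infty$. The Lipschitz bound in the proof of Lemma~\ref{lem:exist} gives $|y_s(t)-a_0|=O(n(t))$. So $n(t)\le K\eps+K\int_0^tn(u)\,du$ for a constant $K$. By Gronwall's inequality, $n(t)=O(\eps)$.

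Write $x^t_s=q_se^{\eta_s}$, where $\eta_s=\zeta^t_s-\log\sum_rq_re^{\zeta^t_r}=O(\eps)$. Expanding the first-order condition $\E[V_1(y_s,\theta)e^{\eta_s}]=0$ gives $y_s-a_0=\E[\psi\eta_s]+o(\eps)$. Therefore
$$y_{s+1}(t)-y_s(t)=\E[\psi\,(\zeta^t_{s+1}-\zeta^t_s)]+o(\eps).$$

Suppose that the actions are weakly ordered on $[0,t)$, which is vacuous for $t=0$. Then $\zeta^t_{s+1}-\zeta^t_s-\eps(h_{s+1}-h_s)$ is nondecreasing in $\theta$, so its covariance with $\psi$ is nonnegative. For small $\eps$ it follows that
$$y_{s+1}(t)-y_s(t)\ge\eps\gamma/2\qquad\text{for all }s<S.$$
By continuity, this inequality holds on all of $[0,t_0]$. Hence $\log(x^{t_0}_{s+1}/x^{t_0}_s)$ increases in $\theta$ at rate at least $\eps(\kappa\gamma t_0/2-2\Lambda)>0$. This proves (H).\qed

\subsection{Proof of Proposition~\ref{prop:trap}}
Write $x=x_2$, $P=\E x$, $\Delta=y_2-y_1$ and $m=(y_1+y_2)/2$. The dynamic is
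$$\frac d{dt}\log\frac x{1-x}=2\Delta\,(\theta+b-m).$$
Differentiating the two posterior means gives $\dot\Delta=\Gamma[x]\,\Delta$, where
$$\Gamma[x]=2\,\E\Big[x(1-x)(\theta+b-m)\Big(\frac{\theta-y_2}P+\frac{\theta-y_1}{1-P}\Big)\Big].$$

Put $z=\theta-1/2$. Let $\chi$ equal $1/2$ for $z\in(-b,0)$, equal $1$ for $z\in(0,b/\sqrt2)$, and equal $0$ elsewhere. Then $\E[\chi z]=0$. So for $\eta\in(0,1/2)$, the interior state $x^*=\eta+(1-2\eta)\chi$ has $y_1=y_2=1/2$. The sign of $\Gamma[x^*]$ is that of $\E[x^*(1-x^*)z(z+b)]$, which tends to $-b^3/24$ as $\eta\to0$. Fix $\eta$ with $\Gamma[x^*]<0$.

By continuity, $\Gamma\le-\gamma$ for some $\gamma>0$ on a ball around $x^*$ in the sup norm of the log-odds. While a trajectory stays in this ball, $|\Delta(t)|\le|\Delta(0)|e^{-\gamma t}$. So its log-odds move by at most $2(1+b)|\Delta(0)|/\gamma$ in total. Since $\Delta$ is continuous and vanishes at $x^*$, trajectories from a small enough neighborhood of $x^*$ never leave the ball. Along them $\Delta\to0$. As $1/2$ lies between the two actions, both tend to $1/2$.\qed

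\section{Appendix to Section~\ref{sec:spence}}
\subsection{Sorting}
Let $Z_t(s)=\int_0^ty_s(u)\,du\in[0,t]$, and now let $\kappa=\min|c_{12}|>0$. Removing the initial state from \eqref{eq:logit}, define
$$\hat x^t_s(\theta)=\frac{e^{Z_t(s)-tc(s,\theta)}}{\hat N_t(\theta)},\qquad\hat N_t(\theta)=\int_0^{\bar s}e^{Z_t(s)-tc(s,\theta)}\,ds.$$
Since $\x^0$ is interior, $\log(N_t/\hat N_t)$ and $\log(x^t/\hat x^t)$ are bounded uniformly in all variables. Let
$$C_t(s,\theta)=\int_s^{\bar s}x^t_r(\theta)\,dr,\qquad\hat C_t(s,\theta)=\int_s^{\bar s}\hat x^t_r(\theta)\,dr,\qquad p_t(s)=\sup\{\theta:\hat C_t(s,\theta)<1/2\}.$$
The function $p_t$ is nondecreasing, with $p_t(0)=0$ and $p_t(\bar s)=1$. We extend both $p_t$ and $\omega$ by $0$ to the left of $[0,\bar s]$ and by $1$ to the right.

\begin{lem}\label{lem:sort}
For each $\eps>0$, all large $t$ and all $s\in[0,\bar s]$,
\begin{equation}\label{eq:wage}
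p_t(s-\eps)-2\eps\le y_s(t)\le p_t(s+\eps)+2\eps.
\end{equation}
Moreover, $\int|y_s(t)-p_t(s)|\,ds\to0$. The distances in $L^1(ds\,d\theta)$ from $C_t$ and from $\hat C_t$ to $\mathbf 1\{\theta>p_t(s)\}$ also tend to zero.
\end{lem}
\begin{proof}
For $s<s'$ and $\theta<\theta'$, the bound on $c_{12}$ gives
$$\hat x_{s'}(\theta)\,\hat x_s(\theta')\le e^{-\kappa t(s'-s)(\theta'-\theta)}\,\hat x_s(\theta)\,\hat x_{s'}(\theta').$$
In particular, $\hat C_t$ is nondecreasing in $\theta$. Integrate this inequality over $s'>s+\eps$, and use $\hat C_t(s+\eps,\theta)\ge1/2$ for $\theta>p_t(s+\eps)$. For a constant $K$ that depends only on $\x^0$, we obtain
$$x^t_s(\theta')\le Ke^{-\kappa t\eps(\theta'-\theta)}x^t_s(\theta)\qquad\text{for }p_t(s+\eps)<\theta<\theta'.$$
Symmetrically,
$$x^t_s(\theta)\le Ke^{-\kappa t\eps(\theta'-\theta)}x^t_s(\theta')\qquad\text{for }\theta<\theta'<p_t(s-\eps).$$
Lemma~\ref{lem:tail} now yields \eqref{eq:wage}.

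Next let $\theta'>p_t(s+\eps)+\eps$. The first of these two bounds applies to every signal $r\le s$, with $\theta=\theta'-\eps$. Integrating over these signals gives $1-C_t(s,\theta')\le Ke^{-\kappa t\eps^2}$. Likewise $C_t(s,\theta)\le Ke^{-\kappa t\eps^2}$ for $\theta<p_t(s-\eps)-\eps$. The same holds for $\hat C_t$. The remaining claims follow, because $\int(p_t(s+\eps)-p_t(s-\eps))\,ds\le2\eps$ and $\eps$ is arbitrary.
\end{proof}

We record three facts for later use. First, put $\phi(s,\theta)=f(\theta)c_1(s,\theta)$ and
$$\mathcal K(p)=\E c(0,\theta)+\int_0^{\bar s}\int_{p(s)}^1\phi(s,\theta)\,d\theta\,ds.$$
This is the average cost when the types above $p(s)$ are those who send more than $s$. The average wage is $\E\theta$ by the law of iterated expectations. The actual average cost is $\E c(0,\theta)+\iint\phi\,C_t$. So \eqref{eq:logit} and Lemma~\ref{lem:sort} give
\begin{equation}\label{eq:growth}
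\frac d{dt}\,\E\log N_t=\E\theta-\mathcal K(p_t)+o(1).
\end{equation}
Second, by Jensen's inequality, whenever $s+\eps\le\bar s$,
\begin{equation}\label{eq:jensen}
\log\hat N_t(\theta)\ge\log\eps+\frac1\eps\int_0^\eps\big(Z_t(s+v)-tc(s+v,\theta)\big)\,dv.
\end{equation}
Third, $\omega$ is Lipschitz with constant $\Lambda=\max c_1$. Since $p_t$ is monotone and equals $\omega$ outside $[0,\bar s]$,
\begin{equation}\label{eq:sup}
\|p_t-\omega\|_\infty>2\delta\quad\Longrightarrow\quad|p_t-\omega|\ge\delta\text{ on a subinterval of }[0,\bar s]\text{ of length }\delta/\Lambda.
\end{equation}

\begin{lem}\label{lem:last}
If $Z_t/t\to\omega$ uniformly, then the trajectory converges to the Riley outcome.
\end{lem}
\begin{proof}
The derivative of $s\mapsto\omega(s)-c(s,\theta)$ is $c_1(s,\omega(s))-c_1(s,\theta)$ below $s^*$, and $-c_1(s,\theta)$ above $s^*$. So $\sigma(\theta)$ is the unique maximizer. Fix $\delta>0$. By compactness, there is $\eta>0$ such that the loss from the maximum is at least $\eta$ whenever $|s-\sigma(\theta)|\ge\delta$. There is also $\eps\in(0,\bar s-s^*)$ such that the loss is at most $\eta/4$ on $[\sigma(\theta),\sigma(\theta)+\eps]$ for every $\theta$.

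Comparing these two sets in \eqref{eq:logit}, we find that $x^t$ and $\hat x^t$ put mass $O(e^{-\eta t/2})$ on $\{|s-\sigma(\theta)|\ge\delta\}$, uniformly in $\theta$. Thus $\omega(s-\delta)\le p_t(s)\le\omega(s+\delta)$ for all $s$ and large $t$. By \eqref{eq:wage}, wages converge uniformly to $\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:riley}}
\paragraph{Part i).}
By Lemma~\ref{lem:sort}, the distribution function of signals differs from $s\mapsto\int_0^{p_t(s)}f$ by $o(1)$ in $L^1$. Since $f$ is bounded away from zero, $p_t$ converges in $L^1$ to a nondecreasing function $p$, which we take to be right-continuous. Then $Z_t/t\to p$ in $L^1$ as well.

By Assumption~\ref{ass:spence}, there is $\eta>0$ such that $c(s,\theta)-c(0,\theta)\ge c(s,1)-c(0,1)\ge1+\eta$ for all $\theta$ and all $s$ near $\bar s$. Since $0\le Z_t\le t$, comparison with signals near $0$ shows that the mass of these signals under $\hat x^t$ vanishes uniformly in $\theta$. So $p=1$ near $\bar s$. Define $\tilde\sigma(\theta)=\inf\{s\ge0:p(s)\ge\theta\}$. Then $\tilde\sigma<\bar s$, $p(\tilde\sigma(\theta))\ge\theta$ and $\mathcal K(p)=\E c(\tilde\sigma(\theta),\theta)$.

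Put $W_t=t^{-1}\log\hat N_t$. By Lemma~\ref{lem:sort},
$$W_t'(\theta)=-c_2(0,\theta)-\int_0^{\bar s}c_{12}(s,\theta)\,\hat C_t(s,\theta)\,ds\ \longrightarrow\ -c_2(\tilde\sigma(\theta),\theta)\qquad\text{in }L^1.$$
By \eqref{eq:growth}, $\E W_t\to\E[\theta-c(\tilde\sigma(\theta),\theta)]$. Hence $W_t$ converges uniformly to a Lipschitz function $W$ with
$$W'(\theta)=-c_2(\tilde\sigma(\theta),\theta)\quad\text{a.e.},\qquad\E W=\E[\theta-c(\tilde\sigma(\theta),\theta)].$$

Divide \eqref{eq:jensen} by $t$, let $t\to\infty$, and then let $\eps\to0$. This gives
\begin{equation}\label{eq:dev}
W(\theta)\ge p(s)-c(s,\theta)\qquad\text{for all }\theta\text{ and all }s<\bar s.
\end{equation}
Taking $s=\tilde\sigma(\theta)$, we get $W(\theta)\ge\theta-c(\tilde\sigma(\theta),\theta)$. The two sides have the same mean, so
$$c(\tilde\sigma(\theta),\theta)=\theta-W(\theta)\quad\text{a.e.}$$
Since $c_1$ is bounded away from zero, $\tilde\sigma$ agrees almost everywhere with a Lipschitz function on $\Theta$. We replace $\tilde\sigma$ by that function, so that the identity holds everywhere. Differentiating it gives $c_1(\tilde\sigma,\theta)\,\tilde\sigma'=1$ almost everywhere. At $\theta=0$, \eqref{eq:dev} with $s=0$ gives $-c(\tilde\sigma(0),0)=W(0)\ge-c(0,0)$. So $\tilde\sigma(0)=0$.

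Thus $\tilde\sigma$ solves the same initial value problem as $\sigma$. Hence $\tilde\sigma=\sigma$ and $p=\omega$. By \eqref{eq:sup}, $p_t\to\omega$ uniformly. By \eqref{eq:wage}, so do the wages, and therefore so does $Z_t/t$. Lemma~\ref{lem:last} completes the proof of this part.

\paragraph{Part ii).}
Define
$$H(t)=\E\big[\log N_t(\theta)-Z_t(\sigma(\theta))+tc(\sigma(\theta),\theta)\big].$$
The Riley signal $\sigma(\theta)$ has density $g(s)=f(\omega(s))\omega'(s)=\phi(s,\omega(s))$ on $[0,s^*]$, and $g=0$ elsewhere. We have $\E\theta=\int\omega g$ and $\E c(\sigma(\theta),\theta)=\mathcal K(\omega)$. By Lemma~\ref{lem:sort}, $\E y_{\sigma(\theta)}(t)=\int p_tg+o(1)$. So \eqref{eq:growth} gives
\begin{equation}\label{eq:H}
\dot H(t)=-G(p_t)+o(1),\qquad\text{where}\quad G(p)=\int_0^{\bar s}\int_{p(s)}^{\omega(s)}\big(\phi(s,\theta)-g(s)\big)\,d\theta\,ds.
\end{equation}

The inner integral is positive unless $p(s)=\omega(s)$. For $s\le s^*$, this is because $\phi(s,\cdot)$ is strictly decreasing and $g(s)=\phi(s,\omega(s))$. For $s>s^*$, it is because $g(s)=0$ and $p(s)\le1=\omega(s)$. Fix $\delta>0$. By compactness, the inner integral is bounded away from zero when $|p(s)-\omega(s)|\ge\delta$. By \eqref{eq:sup}, there is then $k_\delta>0$ such that $G(p_t)\ge k_\delta$ whenever $\|p_t-\omega\|_\infty>2\delta$. Together with \eqref{eq:wage} for $\eps=\delta$ and the bound $|y_s-\omega(s)|\le1$, this gives, for large $t$,
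\begin{equation}\label{eq:gap}
\sup_s|y_s(t)-\omega(s)|\le(4+\Lambda)\delta+\frac{G(p_t)}{k_\delta}=(4+\Lambda)\delta+\frac{o(1)-\dot H(t)}{k_\delta}.
\end{equation}

It remains to bound $H$ from below. Apply \eqref{eq:jensen} at $s=\sigma(\theta)$ with a fixed $\eps<\bar s-s^*$, and take expectations. Since $0\le Z_t\le t$,
$$H(t)\ge-O(1)-t\Big(\Lambda\eps+\sup_{0\le v\le\eps}\|g(\cdot-v)-g\|_{L^1}\Big).$$
Translation is continuous in $L^1$ and $\eps$ is arbitrary, so $\liminf H(t)/t\ge0$. Averaging \eqref{eq:gap} over time now yields
$$\limsup_{t\to\infty}\|Z_t/t-\omega\|_\infty\le(4+\Lambda)\delta.$$
Since $\delta$ is arbitrary, Lemma~\ref{lem:last} completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem[Ahunbay and Bichler(2024)]{AhunbayBichler24} Ahunbay, M. \c{S}., and M. Bichler (2024): ``On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions,'' arXiv:2401.01185.
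\bibitem[Bertsekas and Tsitsiklis(1989)]{BT89} Bertsekas, D. P., and J. N. Tsitsiklis (1989): \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall.
\bibitem[Calvano et~al.(2026)]{CPT26} Calvano, E., C. Possnig, and J. Tolvanen (2026): ``The algorithmic advantage: How reinforcement learning generates rich communication,'' arXiv:2602.12035.
\bibitem[Chen et~al.(2008)]{CKS08} Chen, Y., N. Kartik, and J. Sobel (2008): ``Selecting cheap-talk equilibria,'' \emph{Econometrica}, 76, 117--136.
\bibitem[Cho and Kreps(1987)]{ChoKreps87} Cho, I.-K., and D. M. Kreps (1987): ``Signaling games and stable equilibria,'' \emph{Quarterly Journal of Economics}, 102, 179--221.
\bibitem[Cho and Sobel(1990)]{ChoSobel90} Cho, I.-K., and J. Sobel (1990): ``Strategic stability and uniqueness in signaling games,'' \emph{Journal of Economic Theory}, 50, 381--413.
\bibitem[Condorelli and Furlan(2023)]{CondorelliFurlan23} Condorelli, D., and M. Furlan (2023): ``Cheap talking algorithms,'' arXiv:2310.07867.
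\bibitem[Crawford and Sobel(1982)]{CS82} Crawford, V. P., and J. Sobel (1982): ``Strategic information transmission,'' \emph{Econometrica}, 50, 1431--1451.
\bibitem[Ely and Sandholm(2005)]{ElySandholm05} Ely, J. C., and W. H. Sandholm (2005): ``Evolution in Bayesian games I: Theory,'' \emph{Games and Economic Behavior}, 53, 83--109.
\bibitem[Fudenberg and He(2018)]{FudenbergHe18} Fudenberg, D., and K. He (2018): ``Learning and type compatibility in signaling games,'' \emph{Econometrica}, 86, 1215--1255.
\bibitem[Gordon et~al.(2022)]{GKLOS} Gordon, S., N. Kartik, M. Lo, W. Olszewski, and J. Sobel (2022): ``Effective communication in cheap-talk games,'' working paper.
\bibitem[Hofbauer et~al.(2009)]{HSV09} Hofbauer, J., S. Sorin, and Y. Viossat (2009): ``Time average replicator and best-reply dynamics,'' \emph{Mathematics of Operations Research}, 34, 263--269.
\bibitem[Jacobsen et~al.(2001)]{JJS01} Jacobsen, H. J., M. Jensen, and B. Sloth (2001): ``Evolutionary learning in signalling games,'' \emph{Games and Economic Behavior}, 34, 34--63.
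\bibitem[J\"ager et~al.(2011)]{JMR11} J\"ager, G., L. P. Metzger, and F. Riedel (2011): ``Voronoi languages: Equilibria in cheap-talk games with high-dimensional types and few signals,'' \emph{Games and Economic Behavior}, 73, 517--537.
\bibitem[N\"oldeke and Samuelson(1997)]{NoldekeSamuelson97} N\"oldeke, G., and L. Samuelson (1997): ``A dynamic model of equilibrium selection in signaling markets,'' \emph{Journal of Economic Theory}, 73, 118--156.
\bibitem[Olszewski(2022)]{Olszewski22} Olszewski, W. (2022): ``A result on convergence of sequences of iterations with applications to best-response dynamics,'' \emph{Mathematics of Operations Research}, 47.
\bibitem[Pawlowitsch(2008)]{Pawlowitsch08} Pawlowitsch, C. (2008): ``Why evolution does not always lead to an optimal signaling system,'' \emph{Games and Economic Behavior}, 63, 203--226.
\bibitem[Ramey(1996)]{Ramey96} Ramey, G. (1996): ``D1 signaling equilibria with multiple signals and a continuum of types,'' \emph{Journal of Economic Theory}, 69, 508--531.
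\bibitem[Riley(1979)]{Riley79} Riley, J. G. (1979): ``Informational equilibrium,'' \emph{Econometrica}, 47, 331--359.
\bibitem[Sahitaj et~al.(2026)]{STB26} Sahitaj, R., A. Tsikiridis, and M. Bichler (2026): ``On the convergence of first-order methods in signaling games,'' arXiv:2611.10619.
\bibitem[Schlag(1998)]{Schlag98} Schlag, K. H. (1998): ``Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits,'' \emph{Journal of Economic Theory}, 78, 130--156.
\bibitem[Spence(1973)]{Spence73} Spence, M. (1973): ``Job market signaling,'' \emph{Quarterly Journal of Economics}, 87, 355--374.
\bibitem[Wagner(2013)]{Wagner13} Wagner, E. O. (2013): ``The dynamics of costly signaling,'' \emph{Games}, 4, 163--181.
\bibitem[Zusai(2018)]{Zusai18} Zusai, D. (2018): ``Evolutionary dynamics in heterogeneous populations: A general framework for an arbitrary type distribution,'' arXiv:1805.04897, version of April 2019.
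\end{thebibliography}

\end{document}
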